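# On exact solutions of surrogate problems in multiobjective programming

Claude

*Autonomous unpublished manuscript*

We consider a problem with $r$ objective functions on a known compact convex set in $\mathbb R^p$. Each objective function is estimated from its own sample. We ask whether the resulting surrogate problem has a solution which is exactly Pareto-optimal for the original problem. Let $r\le p\le 2r-2$, let the functions be smooth and convex, and let the errors be asymptotically normal and nondegenerate. Under a generic regularity condition, the probability of this event is asymptotically at least $2^{1-r}\sum_{i\ge p-r+1}\binom{r-1}{i}$. This bound is sharp.

We also show that two independent convex surrogate problems share a weakly Pareto-optimal point with a probability that is bounded away from zero, uniformly over all distributions and sample sizes, if and only if $p\le 2r-2$. For $p=r=2$ a recent theorem on crossing numbers yields the best constant, $1/8$. Apart from this last bound, the results extend to Pareto-stationary points of smooth nonconvex problems.

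*Key words:* Multiobjective programming, stochastic programming, stability, Wendel's formula, Borsuk–Ulam theorem.

## 1. Introduction

A decision maker who faces the problem
$$\text{(P)}\qquad \min_{x\in\Gamma}\ (f_1(x),\dots,f_r(x)),\qquad \Gamma\subset\mathbb R^p,$$
often knows the objective functions only through samples of size $n$. She then solves a surrogate problem $(\mathrm P_n)$ and obtains a random set $X_n^E$ in place of the set $X^E$ of Pareto-optimal points. Vogel [21, Theorem 4] proved under weak assumptions that these sets tend to touch: the gap between them goes to zero in probability, with a convergence rate. We ask whether they do touch. Is some solution of $(\mathrm P_n)$ an *exact* solution of (P)?

With one objective function and continuously distributed errors this is not to be expected. With $r$ objectives, the solution set of a strongly convex problem is the image of an $(r-1)$-simplex (cf. [8]), so a count of dimensions leaves room for common points if $p\le2r-2$. It does not make them likely. For $p\ge r$ we have two nearly parallel surfaces of positive codimension, which can easily avoid each other. If all objectives share the same error, they may do so almost surely.

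We shall see that independent errors change the picture. Suppose that $\Gamma$ is known, compact and convex, and write $B(m,t)$ for a binomial random variable. For smooth convex problems with $r\le p\le 2r-2$ which satisfy a generic condition, independent, nondegenerate, asymptotically normal errors give
$$\liminf_{n\to\infty}P\{X_n^E\cap X^E\ne\emptyset\}\ \ge\ P\{B(r-1,\tfrac12)\ge p-r+1\}.$$
The right-hand side depends on the two dimensions only, and it cannot be improved. It equals $1-2^{1-r}$ for $p=r$. It tends to one if $r\to\infty$ and $p\le cr$ with $c<3/2$. The result does not tell the decision maker which of her solutions are exact.

A second result needs neither asymptotics nor regularity. If $p\le 2r-2$, two independent replications of a convex surrogate problem with independent objectives have a common weak solution with probability at least $\frac12 6^{1-r}$. For $p\ge2r-1$ there is no positive bound.

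The literature following [21] contains consistency results and exponential estimates for sample average approximations [3, 5], confidence sets [22], a central limit theorem for the solution set [11], and consistency of stationary points [13]. These are statements about small errors. We know of no earlier lower bound of the above kind for the probability that the error vanishes.

Our tools have several sources. The binomial tail above is the one in Wendel's formula [23] for the probability that a random convex hull contains the origin. That formula was used in [7] to count Pareto optima of discrete problems. We need a version for curved simplices, where it becomes an inequality. For the existence and parity of zeros of odd maps on the faces of a triangulated sphere see [6]. The result on replications rests on the complexes of van Kampen and Flores [14, 20]. In the plane it is related to Turán's brick factory problem, whose solution has recently been announced [16, 18].

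Section 2 describes the model and provides two lemmas. Section 3 compares the surrogate problem with the original one, and Section 4 compares two surrogate problems. In Section 5 we verify the assumptions for empirical distributions and for estimated parameters, including a model with chance constraints.

## 2. Preliminaries

Throughout, $r\ge2$ and $\Gamma\subset\mathbb R^p$ is nonempty, compact and convex. We write $N(x)$ for its normal cone at $x$ and $\pi$ for the metric projection onto $\Gamma$. As in [17] we use that, for $x\in\Gamma$,
$$-y\in N(x)\iff \text{there is a } z\in\mathbb R^p \text{ with } \pi z=x \text{ and } y+z-x=0.$$

Let $\mathcal C=C(\Gamma,\mathbb R^p)$. On $\mathcal C^r$ we use the norm $\|a\|=\max_{j,x}|a_j(x)|$. Let $\Delta$ be the unit simplex of $\mathbb R^r$ and $H=\{u\in\mathbb R^r:\sum_j u_j=0\}$. For $a\in\mathcal C^r$ put
$$S(a)=\Big\{(\mu,x)\in\Delta\times\Gamma:\ -\sum_j\mu_ja_j(x)\in N(x)\Big\}.$$
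This set is compact. Its projection to $\Gamma$ is denoted by $X(a)$ and called the set of *stationary points*. The subset of points which admit a $\mu$ with all entries positive is denoted by $X^+(a)$. We use the same terms for families with fewer than $r$ members. A stationary point of a subfamily is stationary for the whole family.

The surrogate problem is
$$(\mathrm P_n)\qquad \min_{x\in\Gamma}\ (f_{n,1}(x),\dots,f_{n,r}(x)).$$
Unless stated otherwise, $f_j$ and $f_{n,j}$ are continuously differentiable near $\Gamma$, and $\nabla f_n=(\nabla f_{n,j})_j$ is a random element of $\mathcal C^r$. The sets $S,X,X^+$ refer to $\nabla f$, and $X_n,X_n^+$ refer to $\nabla f_n$. For convex objectives, linear scalarization gives
$$X^+\subset X^E\subset X^W=X, \tag{1}$$
where $X^W$ is the set of weakly Pareto-optimal points. The same holds for $(\mathrm P_n)$.

The set of pairs $(a,a')$ with $X(a)\cap X(a')\neq\emptyset$ is closed. The corresponding set for $X^+$ is a countable union of closed sets. Hence the events considered below are measurable.

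We shall use the degree modulo 2 (cf. [9, Chapter 5]). Let $\Psi$ be a continuous map from a $d$-dimensional manifold without boundary into $\mathbb R^d$, or a section of a vector bundle of rank $d$ over such a manifold. If its zero set is compact, $\deg\Psi$ is the parity of the number of zeros of a close transversal approximation. The degree is additive over disjoint open sets which cover the zeros. It is invariant under diffeomorphisms and under homotopies whose zeros stay in a compact set. If $\deg\Psi=1$, then $\Psi$ has a zero.

The first lemma is a parametrized Borsuk–Ulam theorem (compare [19]), proved by the usual homotopy argument. We write $w=(w_0,\dots,w_q)$ for the points of the unit sphere $\mathbb S^q$.

**Lemma 1.** *Let $g:\mathbb S^q\times\Gamma\to\mathbb R^q$ and $h:\mathbb S^q\times\Gamma\to\mathbb R^p$ be continuous, with $g(-w,x)=-g(w,x)$ and $h(-w,x)=h(w,x)$. Then*
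$$\Phi(w,z)=\big(g(w,\pi z),\ h(w,\pi z)+z-\pi z\big)$$
*has a zero in $\mathbb S^q\times\mathbb R^p$. If no zero satisfies $w_0=0$, the restriction of $\Phi$ to $\{w_0>0\}\times\mathbb R^p$ has degree 1.*

**Proof.** The map $\Phi$ defines a section of a bundle over $\mathbb{RP}^q\times\mathbb R^p$, namely the sum of $q$ tautological line bundles and a trivial bundle of rank $p$. So does $\Phi_0(w,z)=(w_1,\dots,w_q,z)$. The latter section has a single zero, which is transversal.

The second component of $(1-t)\Phi_0+t\Phi$ is $z+t(h-\pi z)$, and $h-\pi z$ is bounded. Hence the zeros of this homotopy stay in a compact set, and the section defined by $\Phi$ has degree 1. If all its zeros lie in the chart $\{w_0\ne0\}$, we may compute the degree there. Identifying the chart with the open hemisphere gives the second assertion. ∎

The second lemma is a replacement argument of the kind used in percolation theory [15].

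**Lemma 2.** *Let $L_1,\dots,L_r$ be finite sets and $\mathcal Z\subset L_1\times\dots\times L_r$. Let $Y_j,Y_j'\subset L_j$, $j=1,\dots,r$, be independent random sets such that*
$$P\{Y_j\cap U\ne\emptyset\}\ge P\{Y'_j\cap U\ne\emptyset\}\quad\text{for all } j \text{ and all } U\subset L_j. \tag{2}$$
*Then $\prod_jY_j$ meets $\mathcal Z$ with at least the probability with which $\prod_jY'_j$ does.*

**Proof.** Replace the factors one at a time. Given all factors but the $j$th, the product meets $\mathcal Z$ if and only if the $j$th factor meets a certain set $U\subset L_j$. By (2), no replacement increases the probability. ∎

## 3. Exact solutions of the surrogate problems

In this section we put $a=\nabla f$ and
$$k=p-r+1,\qquad \alpha(p,r)=P\{B(r-1,\tfrac12)\ge k\}=2^{1-r}\sum_{i\ge k}\binom{r-1}{i}.$$
Let $S_m$ be the set of those $(\mu,x)\in S$ for which $\mu$ has at most $m$ nonzero entries. The original problem is subject to the following assumptions.

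(VR1) For all $(\mu,x)\in S_{k+1}$ the vectors $\nabla f_1(x),\dots,\nabla f_r(x)$ are affinely independent.

(VR2) The gradients $\nabla f_j$ are Lipschitz on $\Gamma$, and $S_k$ has Hausdorff dimension less than $k$.

Proposition 2 will show that these conditions are generic. The estimators are subject to the following assumptions.

(VG1) For some positive numbers $\tau_n\to\infty$, the errors $G_n=\tau_n(\nabla f_n-\nabla f)$ converge in distribution in $\mathcal C^r$ to a random element $G=(G^1,\dots,G^r)$.

(VG2) For each $\sigma\in\{-1,1\}^r$, the element $\sigma G=(\sigma_jG^j)_j$ has the same distribution as $G$.

(VG3) Almost surely $G$ is Hölder continuous of every order less than 1. The random vectors $\sum_j\mu_jG^j(x)$, $(\mu,x)\in S$, have uniformly bounded Lebesgue densities.

In particular, (VG2) holds if the $G^j$ are independent centred Gaussian fields.

**Theorem 1.** *Let $p\ge r$, and let (VR1), (VR2) and (VG1)–(VG3) hold.*

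(i) *If $p\le 2r-2$, then*
$$\liminf_{n\to\infty}P\{X_n^+\cap X^+\neq\emptyset\}\ge\alpha(p,r).$$
*If the functions $f_j$ and $f_{n,j}$ are convex, the same bound holds for $P\{X_n^E\cap X^E\ne\emptyset\}$.*

(ii) *If $p\ge2r-1$ and $X\subset\operatorname{int}\Gamma$, then $P\{X_n\cap X\neq\emptyset\}\to0$.*

The proof uses two lemmas on the linearized equation
$$\sum_ju_ja_j(x)+\sum_j\mu_jb_j(x)=0,\qquad (\mu,x)\in S,\quad u\in H. \tag{3}$$
It says that, to first order, a change $u$ of the weights compensates the error $b\in\mathcal C^r$ at the point $x$.

For $i\in\mathbb N$ let $\mathcal O_i$ be the interior of the set
$$\{b\in\mathcal C^r:\ X^+(a+\varepsilon b)\cap X^+(a)\ne\emptyset\ \text{ for all }\varepsilon\in(0,1/i)\}.$$
These open sets increase with $i$. Their union is denoted by $\mathcal O$.

**Lemma 3.** *Let $0\le k\le r-1$ and let (VR1) hold. Let $b\in\mathcal C^r$. Suppose that for no $\sigma\in\{-1,1\}^r$ does equation (3), with $\sigma b$ in place of $b$, have a solution with $(\mu,x)\in S_k$. Then $\sigma b\in\mathcal O$ for at least $2^r\alpha(p,r)$ of the sign vectors $\sigma$.*

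**Proof.** By (VR1) and the compactness of $S_{k+1}$ there is a $c>0$ with
$$\Big|\sum_ju_ja_j(x)\Big|\ge c|u|\qquad\text{for all }u\in H,\ (\mu,x)\in S_{k+1}. \tag{4}$$
Put $R=\|b\|/c$. In what follows $x$ stands for $\pi z$.

Let $s\in\{-1,0,1\}^r$ have a support $J$ with $k+1$ elements. Let $\Delta_J^\circ$ be the set of $\mu\in\Delta$ with support $J$. On the manifold $\Delta_J^\circ\times H\times\mathbb R^p$, which has dimension $k+(r-1)+p=2p$, define
$$\Psi_s(\mu,u,z)=\Big(\sum_ju_ja_j(x)+\sum_js_j\mu_jb_j(x),\ \ \sum_j\mu_ja_j(x)+z-x\Big)\in\mathbb R^{2p}.$$
At its zeros $z$ is bounded, and $|u|\le R$ by (4). By hypothesis, the continuous extension of $\Psi_s$ has no zero with $\mu$ in the relative boundary of $\Delta_J^\circ$. So the zero set is compact.

Let $\mathcal Z$ be the set of all such $s$ with $\deg\Psi_s=1$. The substitution $u\mapsto-u$ shows that $\mathcal Z=-\mathcal Z$.

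*Step 1: Every set $J$ of $k+1$ indices is the support of some $s\in\mathcal Z$.*

Choose $0<\kappa<(1+R^2)^{-1/2}$. For $v\in\mathbb R^J$ put
$$\rho(v)=\max\{0,\kappa-\|v\|_1\},\qquad m_j(v)=\frac{|v_j|+\rho(v)}{\|v\|_1+(k+1)\rho(v)}\quad(j\in J).$$
Then $m$ is a continuous even map into the closure of $\Delta_J^\circ$. The space $\mathbb R^J\times H$ has dimension $p+1$. On its unit sphere we apply Lemma 1 with $q=p$, $w=(v,u)$ and
$$g(w,x)=\sum_ju_ja_j(x)+\sum_{j\in J}v_jb_j(x),\qquad h(w,x)=\sum_{j\in J}m_j(v)a_j(x).$$

At a zero of $\Phi$ we have $(m(v),x)\in S_{k+1}$. Hence (4) gives $|u|\le R\|v\|_1$. Since $|v|^2+|u|^2=1$, it follows that $\|v\|_1>\kappa$, and so $m_j(v)=|v_j|/\|v\|_1$. Dividing the equation $g=0$ by $\|v\|_1$, we see from the hypothesis that no $v_j$, $j\in J$, vanishes.

Thus the zeros of $\Phi$ lie in the disjoint open sets
$$W_s=\{(v,u,z):\ \operatorname{sign}v_j=s_j\ (j\in J),\ \|v\|_1>\kappa\},\qquad \operatorname{supp}s=J.$$
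The map $(v,u,z)\mapsto(m(v),u/\|v\|_1,z)$ is a diffeomorphism of $W_s$ onto an open subset of the domain of $\Psi_s$. This subset contains all points whose second component has norm at most $R$, and hence all zeros of $\Psi_s$. The map carries $\Phi$ into $\Psi_s$, up to a positive factor in the first component.

Fix $j_0\in J$. Lemma 1 with $w_0=v_{j_0}$ now yields
$$\sum_{\operatorname{supp}s=J,\ s_{j_0}=1}\deg\Psi_s=1\pmod 2.$$

*Step 2: If $\sigma\in\{-1,1\}^r$ agrees with some $s\in\mathcal Z$ on the support of $s$, then $\sigma b\in\mathcal O$.*

Put $\mu_j^\eta=(1-\eta)\mu_j+\eta/r$ for $j=1,\dots,r$. On the domain of $\Psi_s$ consider the map
$$\Psi'(\mu,u,z)=\Big(\sum_ju_ja_j(x)+\sum_j(\mu^\eta_j+\varepsilon u_j)b'_j(x),\ \ \sum_j\mu^\eta_ja_j(x)+z-x\Big).$$
Let $D$ be a relatively compact open neighbourhood of the zero set of $\Psi_s$. As $(\eta,\varepsilon,b')\to(0,0,\sigma b)$, we have $\Psi'\to\Psi_s$ uniformly on the closure of $D$. Since $\deg\Psi_s=1$, there is a $\delta\in(0,1)$ such that $\Psi'$ has a zero in $D$ whenever $\eta$, $\varepsilon$ and $\|b'-\sigma b\|$ lie in $[0,\delta]$.

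Take $\eta=\delta$, and let $\varepsilon\in(0,\delta]$ be so small that $\varepsilon|u|<\delta/r$ on $D$. This restriction does not depend on $b'$. At the zero, both $\mu^\eta$ and $\lambda=\mu^\eta+\varepsilon u$ belong to $\Delta$ and have positive entries. Moreover,
$$\sum_j\lambda_j\big(a_j(x)+\varepsilon b_j'(x)\big)=\sum_j\mu_j^\eta a_j(x)\in-N(x).$$
Hence $x\in X^+(a+\varepsilon b')\cap X^+(a)$, which proves $\sigma b\in\mathcal O$.

*Step 3: Counting.*

Let $\sigma$ be uniformly distributed, and put $L_j=\{-1,0,1\}$ and $Y_j=\{0,\sigma_j\}$. By Step 2, $\sigma b\in\mathcal O$ whenever $\prod_jY_j$ meets $\mathcal Z$. For $j<r$ let $Y_j'$ equal $\{0\}$ or $L_j$, each with probability $\frac12$. Let $Y_r'$ be a copy of $Y_r$. Then (2) holds.

With probability $\alpha(p,r)$ there are at least $k$ indices $j<r$ with $Y_j'=L_j$. In that case let $J$ consist of $k$ of them and the index $r$. Step 1 provides an $s\in\mathcal Z$ with support $J$, and one of $s,-s$ lies in $\prod_jY_j'$. Lemma 2 completes the proof. ∎

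Step 3 could also be deduced from the reverse Sauer inequality [2]. The next lemma is a variant of Bulinskaya's lemma (cf. [1]).

**Lemma 4.** *Let $k\ge1$, and let (VR2) and (VG3) hold. Then, almost surely, equation (3) with $b=G$ has no solution with $(\mu,x)\in S_k$.*

**Proof.** Fix $M\in\mathbb N$ and put $T=S_k\times\{u\in H:|u|\le M\}$. The Hausdorff dimension of $T$ is less than $k+r-1=p$. Choose $\theta<1$ such that it is less than $\theta p$.

Let $V(t)$, $t\in T$, be the left-hand side of (3). This field is almost surely Hölder continuous of order $\theta$, and its values have uniformly bounded densities. Cover $T$ by countably many nonempty subsets $T_i$ of diameter $\rho_i$, and pick $t_i\in T_i$. If the Hölder constant of $V$ is at most $M'$ and $V$ has a zero in $T_i$, then $|V(t_i)|\le M'\rho_i^\theta$.

The probability that this inequality holds for some $i$ is at most a constant times $\sum_i\rho_i^{\theta p}$. This sum can be made arbitrarily small. It remains to let $M'$ and then $M$ tend to infinity. ∎

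**Proof of Theorem 1.** (i) By Lemma 4 and (VG2), $b=G$ almost surely satisfies the hypothesis of Lemma 3. Using (VG2) again, we obtain
$$P\{G\in\mathcal O\}=2^{-r}\,E\,\#\{\sigma:\sigma G\in\mathcal O\}\ge\alpha(p,r).$$
We have $\nabla f_n=a+G_n/\tau_n$. Since $\mathcal O_i$ is open, (VG1) gives, for every $i$,
$$\liminf_{n}P\{X_n^+\cap X^+\ne\emptyset\}\ge\liminf_nP\{G_n\in\mathcal O_i\}\ge P\{G\in\mathcal O_i\}.$$
Let $i\to\infty$. The assertion for convex functions follows from (1).

(ii) Here $k\ge r$, so $S_k=S_{k+1}=S$. In particular (4) holds on all of $S$. By Skorokhod's representation theorem we may assume that $G_n\to G$ almost surely.

Suppose that there are points $x_n\in X_n\cap X$ for infinitely many $n$. Let $\lambda^n$ and $\mu^n$ be their weights for $(\mathrm P_n)$ and (P), respectively. Because $N(x_n)=\{0\}$, the vector $u^n=\tau_n(\lambda^n-\mu^n)\in H$ satisfies
$$\sum_ju_j^na_j(x_n)+\sum_j\lambda^n_jG_n^j(x_n)=0.$$
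By (4) the $u^n$ are bounded, so $\lambda^n-\mu^n\to0$. A cluster point of $(\mu^n,x_n,u^n)$ then solves (3) with $b=G$. By Lemma 4 this has probability zero. ∎

For $p<r$ no symmetry is needed, and any convergence rate for the gradients carries over.

**Proposition 1.** *Let $p<r$. Suppose that $\nabla f_1(x),\dots,\nabla f_{p+1}(x)$ are affinely independent at every $x$ which is stationary for one of the single functions $f_1,\dots,f_{p+1}$. Then there is an $\varepsilon>0$ such that, for all $n$,*
$$P\{X_n\cap X=\emptyset\}\le P\{\|\nabla f_n-\nabla f\|\ge\varepsilon\}.$$

**Proof.** Apply Lemma 3 to the first $p+1$ objectives, with $k=0$ and $b=0$. Its hypothesis holds because $S_0$ is empty. We obtain $0\in\mathcal O$. Hence every sufficiently small perturbation of this subfamily has a stationary point in common with it. ∎

We now turn to the assumptions on the original problem. Linear perturbations are used for a related purpose in [8].

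**Proposition 2.** *Let $p\ge r$ and let the gradients $\nabla f_j$ be Lipschitz on $\Gamma$. For almost all $(c_1,\dots,c_r)\in\mathbb R^{rp}$ the objectives $f_j(x)+c_j^{\mathsf T}x$ satisfy (VR1) and (VR2).*

**Proof.** We use the coordinates $c_r$ and $d_j=c_j-c_r$, $j<r$. A pair $(\mu,x)$ belongs to the perturbed set $S$ if and only if there is a $z$ with $x=\pi z$ and
$$c_r=\psi(\mu,z,d):=\pi z-z-\sum_j\mu_ja_j(\pi z)-\sum_{j<r}\mu_jd_j .$$
The map $F(\mu,z,d)=(\psi(\mu,z,d),d)$ is locally Lipschitz. Let $\Delta_m$ be the set of $\mu\in\Delta$ with at most $m$ nonzero entries.

Bounded subsets of $\Delta_k\times\mathbb R^p\times\mathbb R^{(r-1)p}$ have finite Hausdorff measure in dimension $k-1+rp$. By Eilenberg's inequality [4, 2.10.25], almost every fibre of $F$ in this set has dimension at most $k-1$. The perturbed set $S_k$ is a Lipschitz image of such a fibre. This proves (VR2).

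The $p\times(r-1)$ matrices $A$ of rank less than $r-1$ form an algebraic set $\mathcal D$ of dimension $(r-1)p-(k+1)$. If (VR1) fails, then $(c_r,d)=F(\mu,z,d)$ for some $\mu\in\Delta_{k+1}$ and some $z$, where
$$d_j=A_j-a_j(\pi z)+a_r(\pi z)$$
and $A_j$ are the columns of some $A\in\mathcal D$. So the exceptional parameters lie in a locally Lipschitz image of $\Delta_{k+1}\times\mathbb R^p\times\mathcal D$. This set has dimension at most $rp-1$. ∎

**Example 1** (sharpness). Let $r\le p\le2r-2$. Let $c_1,\dots,c_r$ be affinely independent points in the interior of a ball $\Gamma$, and put
$$f_j(x)=\tfrac12|x-c_j|^2,\qquad f_{n,j}(x)=\tfrac12|x-c_j-\xi_{n,j}|^2.$$
Here the $\xi_{n,j}$ are the means of $r$ independent standard normal samples of size $n$. All assumptions of Theorem 1 hold.

The set $X^E$ is the convex hull of the $c_j$. It meets $X_n^E$ only if it meets the convex hull of the points $c_j+\xi_{n,j}$. Project along the affine hull of the $c_j$. Then the origin must lie in the convex hull of $r$ independent centred normal vectors in $\mathbb R^k$. By Wendel's formula [23] this has probability $\alpha(p,r)$. Consequently
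$$\lim_{n\to\infty}P\{X_n^E\cap X^E\neq\emptyset\}=\alpha(p,r).$$

The example also shows that neither (VG2) nor (VR1) can be dropped. If all $\xi_{n,j}$ coincide, the perturbed simplex is a translate of $X^E$ and almost surely misses it. If instead all $c_j$ coincide, $X^E$ is a single point, which almost surely does not belong to $X_n^E$.

## 4. Common solutions of two surrogate problems

Theorem 1 is asymptotic by necessity. For fixed $n$, the probability in Example 1 tends to zero as the points $c_j$ move together. There is, however, a bound for every $n$ if we compare $(\mathrm P_n)$ with an independent replication $(\mathrm P_n')$. Objects belonging to the replication carry a prime. Put
$$\beta(p,r)=P\{B(r,\tfrac12)+B(r-1,\tfrac13)\ge p+1\},$$
where the two binomial variables are independent. For $p\le2r-2$ we have
$$\beta(p,r)\ge\beta(2r-2,r)=\tfrac12\,6^{1-r}.$$
Moreover, $\beta(p,r)\to1$ if $r\to\infty$ and $p\le cr$ with $c<5/6$.

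**Theorem 2.** *Let $\nabla f_{n,1},\dots,\nabla f_{n,r}$ be independent random elements of $\mathcal C$, with arbitrary distributions. Then*
$$P\{X_n\cap X_n'\ne\emptyset\}\ge\beta(p,r).$$

For the proof we need some notation. For each $j$ let $V_j$ be a finite set with at least three elements, and let fields $a_j^v\in\mathcal C$, $v\in V_j$, be given. The symbol $*$ will mean that an objective is left out. For distinct $v,v'\in V_j$ put
$$Y(v,v')=\{(v,v'),(v,*),(*,v'),(*,*)\},$$
and let $L_j$ be the union of these sets.

An element $((v_j,v_j'))_j$ of $\prod_jL_j$ determines two families, $(a_j^{v_j})_{v_j\ne*}$ and $(a_j^{v'_j})_{v'_j\ne*}$. Let $\mathcal Z$ be the set of elements for which both families are nonempty and have a common stationary point. It is invariant under exchanging $v_j$ and $v_j'$ for all $j$ simultaneously.

We single out the following subsets of $L_j$, which we call *blocks*:

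- the block of order 0 is $\{(*,*)\}$;
- the blocks of order 1 are the sets $\{(v,*),(*,v),(*,*)\}$, $v\in V_j$;
- a block of order 2 is the union of the six sets $Y(v,v')$ with $v,v'$ in a three-element set $T\subset V_j$.

**Lemma 5.** *Let $\Sigma_j\subset L_j$ be blocks of orders $d_j$. If $\sum_jd_j\ge p+2$, then $\prod_j\Sigma_j$ meets $\mathcal Z$.*

**Proof.** For each $j$ there is a continuous odd map $\mathbb R^{d_j}\to\mathbb R^{V_j}$ with the following properties. It vanishes only at the origin. Each of its values has at most one positive and at most one negative entry. The positions of these two entries, with $*$ for a missing one, form an element of $\Sigma_j$.

For order 1 take $t\mapsto te_v$. For order 2 identify $\mathbb R^2$ with $\{y\in\mathbb R^T:\sum_vy_v=0\}$, subtract the median of the three entries from each of them, and extend by zero outside $T$.

Restrict the product of these maps to a sphere $\mathbb S^{p+1}$ in a linear subspace. This gives a continuous odd map $w\mapsto(\lambda_{jv}(w))$ without zeros. We apply Lemma 1 with $q=p+1$ and
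$$g(w,x)=\Big(\sum_{j,v}\lambda_{jv}(w)a_j^v(x),\ \sum_{j,v}\lambda_{jv}(w)\Big),\qquad h(w,x)=\sum_{j,v}|\lambda_{jv}(w)|\,a_j^v(x).$$
At a zero, the positive and negative parts $\lambda^+$ and $\lambda^-$ have the same positive sum, and
$$\sum_{j,v}\lambda^+_{jv}a_j^v(x)=\sum_{j,v}\lambda^-_{jv}a_j^v(x)=\tfrac12h(w,x)\in-N(x).$$
So $x$ is stationary both for the family selected by $\lambda^+$ and for the family selected by $\lambda^-$. ∎

**Proof of Theorem 2.** Let $|V_j|=3$ for $j<r$ and $|V_r|=m\ge3$. Let the $a_j^v$ be independent, with $a_j^v$ distributed like $\nabla f_{n,j}$. For each $j$ choose, independently and uniformly, an ordered pair $(v_j,v_j')$ of distinct elements of $V_j$. Put $Y_j=Y(v_j,v_j')$.

The two selected families are independent copies of $\nabla f_n$. They have a common stationary point if and only if $\prod_jY_j$ meets $\mathcal Z$. It therefore suffices to bound the probability of this event for fixed fields $a_j^v$.

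For $j<r$ let $Y_j'$ be a random block. It is the block of order 0 with probability $\frac13$. It is each of the three blocks of order 1, and the block $L_j$ of order 2, with probability $\frac16$.

We check (2). We may assume that $U$ is nonempty and does not contain $(*,*)$. Let $t\le3$ be the number of blocks of order 1 which meet $U$. Then the right-hand side of (2) equals $(t+1)/6$. The six elements $(v,*)$, $(*,v)$ are the vertices of a hexagon whose edges are the six pairs $(v,v')$. Apart from $(*,*)$, the set $Y_j$ consists of a uniformly chosen edge and its endpoints. If $t=0$, then $U$ contains an edge. If $t\ge1$, then $U$ contains at least $t$ vertices, and these are incident with at least $t+1$ edges. So (2) holds.

By Lemma 2 we may replace $Y_j$ by $Y_j'$ for $j<r$. Fix these blocks, and let $D$ be the sum of their orders. Let $U$ be the set of all $l\in L_r$ for which $Y_1'\times\dots\times Y'_{r-1}\times\{l\}$ meets $\mathcal Z$. Blocks are invariant under exchanging the two entries, and hence so is $U$.

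If $D\ge p+1$, then by Lemma 5 the set $U$ meets every block of order 1. By symmetry it meets every $Y(v,v')$.

If $D=p$, then $U$ meets every block of order 2. Hence the pairs $\{v,v'\}$ with $Y(v,v')\cap U=\emptyset$ form a triangle-free graph on $V_r$. By Mantel's theorem it has at most $m^2/4$ edges. So $Y_r$ meets $U$ with probability at least $1-m/(2m-2)$.

Letting $m\to\infty$ we obtain
$$P\{X_n\cap X_n'\ne\emptyset\}\ge P\{D\ge p+1\}+\tfrac12P\{D=p\}.$$
The order of each $Y_j'$ is distributed like the sum of independent variables $B(1,\frac12)$ and $B(1,\frac13)$. Thus the right-hand side is $\beta(p,r)$. ∎

For convex problems differentiability can be dispensed with.

**Corollary.** *Let $f_{n,1},\dots,f_{n,r}$ be independent random continuous convex functions on $\Gamma$. Then $(\mathrm P_n)$ and $(\mathrm P_n')$ have a common weakly Pareto-optimal point with probability at least $\beta(p,r)$.*

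**Proof.** Replace each objective function $\phi$ by its Moreau envelope
$$\phi^{(i)}(x)=\min_{y\in\Gamma}\{\phi(y)+i|x-y|^2\}.$$
It is convex and continuously differentiable, and its gradient depends continuously on $\phi$. Moreover, $\phi^{(i)}\to\phi$ uniformly on $\Gamma$. By Theorem 2, (1) and Fatou's lemma, with probability at least $\beta(p,r)$ the smoothed problems have a common weak solution for infinitely many $i$. Every cluster point of these solutions is a weak solution of both limit problems. ∎

**Example 2** (the threshold $2r-2$). Let $p\ge 2r-2$ and write $\mathbb R^p=\mathbb R^{p-r}\times\mathbb R^r$. Let $\Gamma$ be a large ball and
$$f_{n,j}(x)=\tfrac12|x-(c_j,t_je_j)|^2.$$
Here the $t_j$ are the means of independent samples from the uniform distribution on $[-1,1]$. The set $X_n=X_n^E$ is the convex hull of the points $(c_j,t_je_j)$. It meets $X_n'$ if and only if there are $\lambda,\lambda'\in\Delta$ with
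$$\sum_j(\lambda_j-\lambda_j')c_j=0,\qquad \lambda_jt_j=\lambda_j't_j'\quad(j=1,\dots,r).$$
Almost surely $t_j\neq t_j'$ for all $j$, which excludes $\lambda=\lambda'$.

If $p\ge2r-1$, choose the $c_j$ affinely independent. Then $X_n\cap X_n'=\emptyset$ almost surely.

If $p=2r-2$, choose the $c_j$ so that their affine dependences are the multiples of one vector $\nu$ without zero entries. Then $\lambda-\lambda'=s\nu$ with $s\ne0$, and
$$\lambda_j=\frac{s\nu_jt_j'}{t_j'-t_j},\qquad \lambda'_j=\frac{s\nu_jt_j}{t_j'-t_j}.$$
Up to a null set, these numbers are nonnegative if and only if, for every $j$, we have $t_jt_j'>0$ and $|t_j'|-|t_j|$ has the sign of $s\nu_j$. The normalization then determines $|s|$. For each sign of $s$ the probability is $4^{-r}$, and the two events are disjoint. So the two sets meet with probability $2^{1-2r}$, for every $n$.

Thus a positive distribution-free bound exists exactly if $p\le2r-2$. For $p=2r-2$ the best bound lies between $\frac126^{1-r}$ and $\frac124^{1-r}$. We do not know it for $r\ge3$; for related crossing problems in higher dimensions see [10].

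For $r=2$ we can close the gap in the convex case. We use the following theorem from the preprint of Schaefer and Štefankovič [18], which extends [16]: *in every drawing of the complete bipartite graph $K_{m,m}$ in the plane, at least $\lfloor m/2\rfloor^2\lfloor(m-1)/2\rfloor^2$ pairs of edges without a common vertex cross an odd number of times.* No other result of this paper depends on it.

**Theorem 3.** *Let $p=r=2$, and let $f_{n,1}$, $f_{n,2}$ be independent random continuous convex functions on $\Gamma$. Then $(\mathrm P_n)$ and $(\mathrm P_n')$ have a common weakly Pareto-optimal point with probability at least $1/8$. This constant is best possible.*

**Proof.** Take independent copies $\phi_1,\dots,\phi_m$ of $f_{n,1}$ and $\chi_1,\dots,\chi_m$ of $f_{n,2}$. Let $X_{ij}$ be the weak solution set for $(\phi_i,\chi_j)$. It is the union, over $t\in[0,1]$, of the sets of minimizers of $t\phi_i+(1-t)\chi_j$. These sets are nonempty and convex, and the multifunction they define has a compact graph. Hence $X_{ij}$ is compact and connected. It contains all minimizers of $\phi_i$ and of $\chi_j$.

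Choose $\varepsilon>0$ such that disjoint sets $X_{ij}$ have disjoint open $\varepsilon$-neighbourhoods. Represent each of the $2m$ functions by a point at distance less than $\varepsilon$ from one of its minimizers, all these points being distinct. Join the points of $\phi_i$ and $\chi_j$ by a simple polygonal arc in the $\varepsilon$-neighbourhood of $X_{ij}$, and put all arcs in general position.

In this drawing of $K_{m,m}$, two edges can cross only if their solution sets meet. There are $m^2(m-1)^2/2$ pairs of edges without a common vertex, and each of them corresponds to two independent replications. Taking expectations in the cited theorem, we see that the probability in question is at least
$$\frac{2\lfloor m/2\rfloor^2\lfloor(m-1)/2\rfloor^2}{m^2(m-1)^2}.$$
This tends to $1/8$ as $m\to\infty$. Example 2 attains the value $1/8$. ∎

## 5. Stochastic programming problems

The results of Section 4 apply as soon as the objectives are estimated independently and are either continuously differentiable or continuous and convex. It remains to verify the assumptions (VG1)–(VG3) of Theorem 1. We do this for the two methods of estimation considered in [21], applied here to the objective functions only.

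Estimated constraint sets cannot be admitted in general. If linearly independent linear functions are minimized over a ball with a wrongly estimated radius, the two solution sets lie on different spheres.

### 5.1. Empirical distributions

Let
$$f_j(x)=E\varphi_j(x,Z),\qquad f_{n,j}(x)=\frac1n\sum_{i=1}^n\varphi_j(x,Z_{ij}),$$
where all $Z_{ij}$ are independent copies of $Z$. A single sample can be brought into this form by dividing it into $r$ parts. Let $U$ be an open convex neighbourhood of $\Gamma$ on which the expectations exist. We use the following conditions.

(L1) The functions $\varphi_j(\cdot,z)$ are differentiable on $U$. Their gradients are Lipschitz with a constant $K(z)$ such that $EK(Z)^2<\infty$, and $E|\nabla\varphi_j(x^0,Z)|^2<\infty$ for some $x^0\in\Gamma$.

(L2) The covariance matrix $C_j(x)$ of $\nabla\varphi_j(x,Z)$ is nonsingular for all $x\in X$ and all $j$.

**Proposition 3.** *Under (L1) and (L2), the conditions (VG1)–(VG3) hold with $\tau_n=\sqrt n$. If in addition $r\le p\le2r-2$ and (VR1), (VR2) hold, then almost surely $X_n^+\cap X^+\ne\emptyset$ for infinitely many $n$.*

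**Proof.** By (L1) we may differentiate under the expectation. The central limit theorem of Jain and Marcus [12] then gives (VG1), with independent centred Gaussian fields $G^j$. Hence (VG2) holds.

We have $E|G^j(x)-G^j(y)|^2\le EK(Z)^2\,|x-y|^2$. Since the fields are Gaussian, Kolmogorov's criterion, applied to $G^j\circ\pi$, gives Hölder continuity of every order less than 1. The covariance matrix of $\sum_j\mu_jG^j(x)$ is $\sum_j\mu_j^2C_j(x)$. It is continuous and nonsingular on the compact set $S$. This proves (VG3).

By Theorem 1 and Fatou's lemma, the event in the last assertion has probability at least $\alpha(p,r)>0$. It is invariant under finite permutations of the i.i.d. vectors $(Z_{i1},\dots,Z_{ir})$. By the Hewitt–Savage law its probability is one. ∎

### 5.2. Estimated parameters

Let $f_j(x)=\tilde f_j(x,y_j)$ and $f_{n,j}(x)=\tilde f_j(x,y_{n,j})$, where $y_j$ and its estimators $y_{n,j}$ lie in an open subset $\Theta_j$ of a Euclidean space. We use the following conditions.

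(L3) The estimators $y_{n,1},\dots,y_{n,r}$ are independent, and $\sqrt n\,(y_{n,j}-y_j)$ converges in distribution to a nondegenerate centred normal vector $\xi_j$.

(L4) The function $\tilde f_j$ is of class $C^3$ on $U\times\Theta_j$, and the matrix $M_j(x)=\partial_y\nabla_x\tilde f_j(x,y_j)$ has rank $p$ for all $x\in X$.

**Proposition 4.** *Under (L3) and (L4), the conditions (VG1)–(VG3) hold with $\tau_n=\sqrt n$.*

**Proof.** Taylor's formula, used uniformly on $\Gamma$, gives (VG1) with $G^j(x)=M_j(x)\xi_j$ and independent $\xi_j$. These fields are centred Gaussian and Lipschitz. Their covariance matrices are nonsingular on $X$. Now (VG2) and (VG3) follow as in Proposition 3. ∎

As an illustration, suppose that thresholds $t_1,\dots,t_r$ are to be minimized over $x\in\Gamma$ subject to the chance constraints
$$P\{Z_j^{\mathsf T}x\le t_j\}\ge\eta_j,\qquad j=1,\dots,r.$$
Let $0\notin\Gamma$ and $\frac12\le\eta_j<1$. Let $Z_j$ be normal with mean $c_j$ and nonsingular covariance matrix $C_j$. Eliminating the thresholds leads to the convex objectives
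$$f_j(x)=c_j^{\mathsf T}x+q_j\sqrt{x^{\mathsf T}C_jx},$$
where $q_j$ is the $\eta_j$-quantile of the standard normal distribution.

Estimate each pair $(c_j,C_j)$ by the mean and the covariance matrix of a separate sample. Then (L3) holds. So does (L4), because the derivative of $\nabla f_j$ with respect to $c_j$ is the identity. The means enter as the linear perturbations of Proposition 2. Hence, if $r\le p\le2r-2$, then for all covariance matrices and levels as above and almost all means,
$$\liminf_{n\to\infty}P\{X_n^E\cap X^E\ne\emptyset\}\ge\alpha(p,r).$$
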